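# Accurate Private Release of Grouped Association Data Requires Near k-Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract** Grouping anonymizes association data by publishing its structure and hiding, within each group, which entity is which node. This presumes that the structure is harmless. We determine when the structure can be published under link-level differential privacy, if a vanishing fraction of the links may be changed. The answer covers every grouping and all relational data of bounded arity, with no assumption on degrees or on how the data arose.

Call data *k-twinned* if its links split into parts that meet only in a set of shared nodes, each part being one of at least k interchangeable copies. For tables this is k-anonymity. We prove that for every arity and all k, γ, ε there is η > 0 with the following property. If an (ε, η)-private mechanism reproduces every subset of a set G of m links within ηm expected edits, up to relabeling inside groups, then deleting at most γm links makes G k-twinned. Conversely, if for each fixed k every subset of G is within o(m) deletions of being k-twinned, then an inefficient private mechanism that is given G has error o(m) on all its subsets.

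**Keywords** Privacy · Graph · Grouping · k-Anonymity

## 1 Introduction

A pharmacy records who bought which products, and a conference records who wrote which submissions. In such data the entities are often public, while the links are both the secret and the object of study. Cormode, Srivastava, Yu and Zhang [8] proposed to publish the link structure unchanged, and to hide only the correspondence between entities and nodes inside each group of a public partition. They proved that "safe" groupings limit what an attacker can infer from a few known links. Their guarantees are relative to the unlabeled graph, and they leave the data owner to decide whether that graph may be released.

So a basic question remains. For which data can the structure itself be published, when the attacker may have learned any number of links? Differential privacy is the standard guarantee against such an attacker. Exact publication cannot provide it, since it reveals the number of links. We therefore allow a small fraction of the links to be changed.

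Hiding identities can help a great deal. A union of stars with m links can be privately released up to isomorphism with only O(√m) edits [5]. One might hope that this extends to complex sparse data, since a relabeling of n nodes can hide about n log n bits, far more than the number of links. We show that it helps in only one situation: when nearly all of the data consists of repeated, interchangeable parts.

### 1.1 Our Contributions

We define *k-twinned* data, which extends k-anonymity from tables to graphs and relations. Our main result, Theorem 1, shows that this condition is necessary. For data of bounded arity, if any differentially private mechanism is accurate on all subsets of a data set, then the data set is nearly k-twinned. The mechanism may be tailored to that data set, and ε may be any constant. Degrees are unrestricted, so almost every link may involve one of a few popular products.

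A converse, Theorem 2, completes a characterization (Corollary 1). For sequences of data sets of bounded arity, accurate private release of all subsets is possible exactly when all subsets are nearly k-twinned for every fixed k. Three consequences follow in this setting.

- If error o(m) is possible for some constant ε and vanishing δ, it is possible for vanishing ε and δ = 0.
- A data set has only $2^{o(m)}$ subsets, up to relabeling and o(m) edits, exactly when all its subsets are nearly twinned. This statement does not mention privacy.
- A safely grouped bipartite graph, with groups of any size, permits such a release only if deleting o(m) links leaves components of o(m) links each.

**Outline.** Section 2 gives the model, and Section 3 explains why standard arguments fall short. Section 4 states the results and proves the converse. Section 5 proves the main theorem. Sections 6 and 7 discuss related work and open questions.

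## 2 Preliminaries

### 2.1 Data Model

Let U be a finite set of nodes, publicly partitioned into *groups*. A *link* is one of finitely many relation names together with a tuple of between 1 and r nodes. A relation may treat some of its positions as unordered. A *data set* is a set of links, and r is its *arity*.

The *degree* of a node is the number of links containing it. A *path* is a sequence of nodes in which consecutive nodes share a link. A *relabeling* is a permutation of U that preserves each group. It acts on links node by node.

*Example 1* A bipartite graph has r = 2. The grouped graph of [8] reveals the data exactly up to relabeling. Singleton groups give the labeled graph, and one group per side gives the unlabeled graph. The grouping is *safe* if no two nodes of a group have a common neighbor.

If baskets have bounded size, we may instead treat a customer and her whole basket as one link. Protecting links then protects customers. □

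### 2.2 Privacy Goals

A *mechanism on G* is a randomized map $\mathcal A$ from subsets of a data set G to data sets on U.

**Definition 1** ([11,12]) The mechanism is *(ε, δ)-private* if, for all $X,X'\subseteq G$ that differ in one link and every set S of outputs,
$$\Pr[\mathcal A(X)\in S]\le e^{\varepsilon}\Pr[\mathcal A(X')\in S]+\delta .$$

### 2.3 Utility

**Definition 2** Let $\operatorname{dist}(X,H)=\min_\sigma|\sigma X\,\triangle\,H|$, where σ ranges over relabelings. The *error* of a mechanism on G is
$$\max_{X\subseteq G}\ \mathbb E\operatorname{dist}(X,\mathcal A(X)).$$

Distance zero means that X and H have the same grouped form. At distance t, the tightest upper and lower bounds on any count of links, taken over the possible worlds of [8], move by at most t. Accuracy on a single input is trivial, because a mechanism can ignore its input and print that data set. We therefore ask for accuracy on its subsets too, in the spirit of [16].

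## 3 Applying Existing Techniques

Reconstruction attacks [10] need to know which part of the output describes which secret. Here the attacker must first find the relabeling.

Counting arguments can pay for the relabeling by trying every possibility. This costs a factor of up to $|U|!$. A graph of bounded average degree has only $2^{O(|U|)}$ subsets, so nothing is left.

Attacks by neighborhood signatures [8] or planted patterns [4] need those features to survive. A mechanism that edits ηm links can destroy any features that involve o(m) links, and can change the degree of every popular node.

Our proof pays for only a small part of the relabeling. It then shows that the remaining uncertainty forces the data to have many exact symmetries, after a few deletions.

## 4 Privacy through Twins

### 4.1 Definition of Twins

**Definition 3** Let X be a data set and $Z\subseteq U$. A *petal* of (X, Z) is a connected component of the non-isolated nodes outside Z. Its links are the links that meet it, and its *attachments* are the nodes of Z in those links.

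Two petals are *twins* if a group-preserving bijection between them, extended by the identity on Z, maps the links of one onto the links of the other.

The data set X is *k-twinned* if, for some Z, no link lies entirely in Z and every twin class has at least k petals. Let $a_k(X)$ be the least number of links whose deletion makes X k-twinned.

*Example 2* Represent each row of a table by a link containing a row identifier and its attribute values. Put all identifiers in one group and each value in its own. For k ≥ 2 the values must lie in Z, and the petals are the rows. The table is k-twinned exactly when it is k-anonymous [25,27] on all its attributes.

In an unlabeled graph, k customers with the same basket are twins, as are k isomorphic components. Petals may be arbitrarily large. □

### 4.2 Main Results

**Theorem 1** *For all positive integers r, k and all γ, ε > 0 there is η > 0 such that the following holds. Let G be a data set of arity at most r with m links, under any grouping. If some (ε, η)-private mechanism on G has error at most ηm, then $a_k(G)\le\gamma m$.*

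The proof is in Section 5. The converse uses the exponential mechanism [21], as [5] does for histograms.

**Theorem 2** *Let G have arity at most r, and let $1\le m\le |G|$. For every k and ε > 0 there is an (ε, 0)-private mechanism on G such that, for every $X\subseteq G$ with at most m links,*
$$\mathbb E\operatorname{dist}(X,\mathcal A(X))\le a_k(X)+\frac{2m}{\varepsilon k}\Big(r+2+\ln\frac{k^2|G|}{m}\Big).$$

*Proof* Consider a k-twinned subset of G with at most m links, and choose one petal from each twin class. Up to relabeling, the subset is determined by the links of these petals, by which of their nodes lie in Z, and by the class sizes. The chosen petals have at most m/k links. So all such subsets are represented in a list of size
$$N\le (ek|G|/m)^{m/k}\cdot 2^{rm/k}\cdot (ek)^{m/k}.$$

Output a member H of the list with probability proportional to $\exp(-\varepsilon\operatorname{dist}(X,H)/2)$. Changing one link changes each distance by at most 1, so this is (ε, 0)-private. The probability $p_H$ of H satisfies
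$$\operatorname{dist}(X,H)\le a_k(X)+(2/\varepsilon)\ln(1/p_H).$$
Take expectations, and bound the entropy by ln N. □

Here G is a public set of possible links. For a fixed schema one may take G to be all links on U. The additive term is then $O(m\log|U|/(\varepsilon k))$ for k ≤ m.

**Corollary 1** *Let $G_n$ be grouped data sets of bounded arity with $m_n\to\infty$ links. The following are equivalent.*

*(a) For some fixed ε and some $\delta_n\to0$, there are $(\varepsilon,\delta_n)$-private mechanisms on $G_n$ with error $o(m_n)$.*

*(b) For every fixed k, $\max_{X\subseteq G_n}a_k(X)=o(m_n)$.*

*(c) There are lists of $2^{o(m_n)}$ data sets such that every subset of $G_n$ is within distance $o(m_n)$ of a member of the nth list.*

*(d) For some $\varepsilon_n\to0$, there are $(\varepsilon_n,0)$-private mechanisms on $G_n$ with error $o(m_n)$.*

*Proof* Assume (a), and suppose $a_k(X)>\gamma m_n$ for some $X\subseteq G_n$. Then $|X|>\gamma m_n$, so the mechanism restricted to subsets of X has error $o(|X|)$. For large n this contradicts Theorem 1, which proves (b).

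Given (b), the lists of Theorem 2 with k growing slowly give (c). Given lists of size $N_n$ as in (c), the mechanism in that proof with $\varepsilon_n=\sqrt{\ln(2N_n)/m_n}$ gives (d). Finally, (d) implies (a). □

### 4.3 Safe Groupings and Unlabeled Graphs

**Corollary 2** *Let k ≥ 2, and let G be a grouped bipartite graph with m links. Suppose that the grouping is safe, or that all degrees are below k. Suppose also that every deletion of at most γm links leaves a component with more than m/k links. Then every (ε, η)-private mechanism on G has error greater than ηm, with η as in Theorem 1.*

*Proof* In a k-twinned subgraph, an attachment has k neighbors in one group. Either hypothesis forbids this. So all petals are components, and each has at most m/k links. Hence $a_k(G)>\gamma m$. □

*Example 3* Corollary 2 rules out bounded-degree expanders under every grouping. In contrast, unlabeled planar graphs of bounded degree satisfy (b). Each subgraph can be cut into bounded components by deleting a small fraction of its links [18], and these components have boundedly many types.

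Condition (b) must refer to all subsets. A union of $\sqrt n$ copies of a bounded-degree expander on $\sqrt n$ nodes is highly twinned, but this alone does not make its subsets twinned. □

## 5 Necessity of Twins

We delete a few links so that almost every part of G either has k copies already or lies near a *secret*, a small set of links that we remove at random. A secret can be read from the output once a few *anchor* nodes have been located. A short hint locates some anchors and leaves the position of every other anchor very uncertain. Privacy implies that few secrets have all their anchors located. Uncertainty then spreads from the other anchors to nearby nodes. Finally, we superimpose k independent relabelings that are consistent with the hint, and extract twins.

**Conventions.** Degrees refer to G unless stated otherwise, and $\operatorname{vol}(S)=\sum_{v\in S}\deg v$. Thus $\operatorname{vol}(U)\le rm$. Logarithms are to base 2, and we may assume γ < 1. Table 1 gives the order of the parameters. Constants in $O(\cdot)$ depend only on r. The letter C denotes constants that depend only on r, k, ε, θ and x.

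**Table 1** Parameters, in order of choice

| Parameter | Choice |
|---|---|
| θ | small in terms of r, k, γ |
| T = T(x) | for each integer x ≥ 1, an integer large in terms of r, k, ε, θ, x |
| M, y | $M=\lceil 2^{T^{1/6}}\rceil$ and $y=y(x)=2^{T^3}$ |
| x | chosen by Lemma 1, from a bounded range independent of G |
| η | small in terms of all the above, for every x in that range |

The case m = 0 is trivial. Otherwise, compare the probability of an empty output on the empty input and on an input with one link. This gives $1-\eta m\le e^\varepsilon\eta m+\eta$. So for small η we have m ≥ M.

### 5.1 Hubs, Pieces and the Core

**Lemma 1** *For some x bounded independently of G, deleting at most 3rθm links gives a data set $G_0$ whose non-isolated nodes split into a set Y of* hubs*, a* core *Q, and* pieces*, such that:*

*(a) hubs have degree greater than y, and the other nodes have degree at most x;*

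*(b) each piece is a petal of $(G_0,Y)$ of volume at most x, and Q is the union of the remaining petals;*

*(c) every $S\subseteq Q$ with $|S|\le y$ has at least θ|S|* boundary links*, that is, links of $G_0$ meeting both S and $Q\setminus S$.*

*Proof* Put $x_0=1$, $x_{j+1}=x_j\,y(x_j)$ and $q=\lceil1/\theta\rceil$. For some $i\in\{0,q,\dots,(q-1)q\}$, the nodes with degree in $(x_i,x_{i+q}]$ have volume at most θrm. Delete their links. Nodes of larger degree will be the hubs. Call the nodes of degree between 1 and $x_i$ *active*.

Run stages $j=i,\dots,i+q$. In stage j, look for a nonempty active set S of volume at most $x_j$ such that fewer than θ|S| surviving links meet both S and an active node outside S. Delete those links, deactivate S, and repeat while possible. All the stages together delete at most θrm links.

Some stage j + 1, with $i\le j<i+q$, deactivates volume at most θrm. Stop at the end of that stage, and delete all links at the nodes it deactivated. The links deleted in this last step contain no active node. Put $x=x_j$, and let Q be the active nodes. The sets deactivated earlier give the pieces. A set of at most y active nodes has volume at most $xy=x_{j+1}$, which gives (c). □

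### 5.2 Registers in the Core

We next place many secrets in the core, using few anchors.

Two links *touch* if they share a core node. Put $h=\lceil10r/\theta\rceil$ and $\ell=(2T^2+1)(h+10)$. A *comb* is a set of links of $G_0$ whose touching graph consists of an induced path on ℓ links, the *spine*, and $2T^2+1$ pairwise non-touching *teeth*. Each tooth touches the spine, and does so only within three consecutive spine links. Spine links touched by different teeth are at least five apart. The *nodes of a comb* are the core nodes of its links. There are at most $CT^2$ of them.

A *register* in a subset of $G_0$ is a comb with two *anchors*: a node u of the comb and a core node u′ outside it. We require that exactly one link outside the comb meets the nodes of the comb, and that this link contains u and u′.

Disregard the tooth nearest to u. At least $T^2$ of the others lie on the same side of u. Fix $T^2$ of these as the *secret teeth*. Removing secret teeth changes no distance between the remaining links in the touching graph of the comb. The secret teeth also lie at distinct distances from the set of comb links containing u. Hence **the multiset of distances from that set determines which secret teeth are present**.

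**Lemma 2** *Deleting at most θm links, all meeting Q, turns $G_0$ into a data set $G_1$ with at most rm/M registers, whose combs have disjoint node sets. Apart from a set of volume O(θm), each core node is* served *by a register: it is joined to both anchors by paths in Q of length at most $T^{1/3}$, using links of $G_1$ other than secret teeth. Each register serves fewer than 2M nodes.*

*Proof* **Finding combs.** For nonempty $S\subseteq Q$, let E(S) be the links that meet Q and have all their core nodes in S. Suppose that for every nonempty $S'\subseteq S$ with $|S'|\le y$, at least $\theta|S'|/2r$ links of E(S) meet both $S'$ and $S\setminus S'$. We claim that E(S) contains a comb.

Every component of S under E(S) has more than $y=2^{T^3}$ nodes, and the touching graph has degree at most rx. So the touching graph of E(S) has a shortest path with ℓ links, which we take as the spine. Mark $2T^2+1$ windows of h consecutive spine links, separated by gaps of ten links.

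A window has at least h/2 core nodes. So at least three links of E(S) outside the window touch it, and at most two of these are on the spine. Choose another as a tooth. Since the spine is a shortest path, these teeth satisfy the definition of a comb.

**Most nodes are near combs.** Fix a maximal family of combs with disjoint node sets. From now on, "comb" means a member of this family. Let $S\subseteq Q$ avoid their nodes. By the claim, we can repeatedly peel off sets of size at most y. This partitions S so that at most $\theta|S|/2r$ links of E(S) meet two parts.

Let ∂S be the set of boundary links of S. Apply Lemma 1(c) to each part. A link is counted at most r times, so
$$\theta|S|\le r\big(\theta|S|/2r+|\partial S|\big),\qquad\text{and hence}\qquad|\partial S|\ge\theta|S|/2r .$$

Let $S_d$ be the core nodes at distance more than d in Q from all combs. For d ≥ 1, the last inequality gives $\theta|S_d|/2r\le x(|S_{d-1}|-|S_d|)$. So $|S_d|\le\theta m/x$ for some d ≤ C. Call the nodes of $S_d$ *far*, and the other core nodes *near*.

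**Choosing registers.** Let $R=\lceil T^{1/5}\rceil$. By Lemma 1(c), a ball in Q grows by a factor of at least 1 + θ/x per step until it has more than y nodes. So each ball of radius R has at least M nodes.

Choose a maximal set of centers at pairwise distance more than 2R, and assign each core node to a nearest center. Split the resulting sets into *clusters* with sizes in [M, 2M). Fix a route of length at most 2R to each node from its center. For each near node, also fix an extension of this route by at most d steps to a comb.

Each cluster independently picks one of its nodes uniformly at random. If that node is near, the cluster *claims* the comb at the end of its extended route. At most $CT^2$ nodes lead to a given comb, so it is claimed with probability at most $CT^2/M$.

A cluster *succeeds* if its pick is near, its center is not a node of the claimed comb, and no link of the extended route contains a node of a comb claimed by another cluster. In that case, let f be the first link on the extended route that contains a node u of the claimed comb. Let u′ be the route node from which f is entered. Delete all links at the nodes of this comb, except its own links and f. This creates a register, and does not damage the comb or extended route of any other successful cluster. In total at most $CT^2m/M\le\theta m$ links are deleted.

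Declare a node served if its cluster succeeds and no link on its own route contains a node of a claimed comb. It then reaches both anchors within $4R+d\le T^{1/3}$ steps. A route meets O(T) combs, so the expected number of unserved nodes is at most $|S_d|+CT^3m/M$. Some outcome therefore leaves unserved volume O(θm). □

### 5.3 The Attack

Call a twin class of pieces *rare* if it has fewer than k pieces, and *frequent* otherwise. There are three kinds of *secrets*:

1. Each link of $G_0$ that lies entirely in Y. Its anchors are its nodes.
2. For each rare class, the set of links of one chosen piece. Its anchors are the attachments of that piece.
3. Each secret tooth. Its anchors are those of its register.

The secrets are disjoint subsets of $G_1$, each with at most x links. Form X from $G_1$ by removing each secret independently with probability θ. Let $H=\mathcal A(X)$, let σ be a relabeling attaining dist(X, H), and put $\mathrm{err}=|\sigma X\triangle H|$. Then
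$$\mathbb E|G\setminus X|=O(\theta m),\qquad \mathbb E\,\mathrm{err}\le\eta m. \tag{1}$$

From now on an *anchor* means any hub or register anchor. We give each node v a *budget* b(v), as the sum of two contributions.

- An anchor u receives $3t_u$, where $t_u=\max(T,\lceil(\deg u)^{1/3}\rceil)$.
- For each integer t ≥ T, each node of positive degree is a *t-landmark* with probability $2^{-t^{1/5}}$, independently of everything else. It then receives 2t.

Summing over hubs, registers and landmarks gives
$$\mathbb E\,b(U)=O\Big(my^{-2/3}+\frac{mT}{M}+m\sum_{t\ge T}t\,2^{-t^{1/5}}\Big)=O(mT/M). \tag{2}$$

The next lemma supplies the hint. It is a weighted form of the density-restoring partition of [15]; see also [1].

**Lemma 3** *There is a positive integer ν, determined by H, the landmarks and σ, with $\mathbb E\log\nu\le\mathbb E\,b(U)$ and the following property. The triple ω = (H, landmarks, ν) determines a partial map τ that agrees with σ. For every v outside the domain of τ and every node a,*
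$$p(v,a):=\Pr[\sigma(v)=a\mid\omega]\le2^{-b(v)}.$$

*Proof* Condition on H and the landmarks. The budgets are finite almost surely. We partition the possible values of σ in steps. At step n, condition on σ not having been assigned to a part yet. Under this conditioning, choose a partial map τ that maximizes
$$\Pr[\sigma\text{ extends }\tau]\cdot2^{b(\operatorname{dom}\tau)}.$$
The unassigned extensions of τ form part n. Let ν be the index of the part containing σ.

Comparing τ with its extension by v ↦ a gives the bound on p(v, a). Comparing it with the empty map shows that each step takes at least a $2^{-b(U)}$ fraction of the remaining probability. So the conditional mean of ν is at most $2^{b(U)}$. Apply Jensen's inequality. □

Call the nodes in the domain of τ *pinned*. Let I be the set of secrets whose anchors are all pinned. Apart from the bound m ≥ M, privacy is used only in the next lemma.

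**Lemma 4** $\mathbb E|I|\le CmT/M$.

*Proof* **Guessing the secrets.** We guess the state of each secret in I from ω. Call a node of H *light* if its degree in H is at most x. For the analysis, put $X'=\sigma^{-1}H$. Let Λ consist of $X\triangle X'$ and all links of X′ that contain a hub with a light image. Then $|\Lambda|\le\mathrm{err}+xrm/y$.

For a secret of the first kind, check whether its image under τ is in H. At most |Λ| such guesses are wrong.

For a secret piece P, let $n_P$ be the number of petals of $(G_1,Y)$ that are twins of P, including P itself. In (X, Y) this number is $n_P-1$ if P was removed, and $n_P$ otherwise. Other secrets do not affect it. In particular, teeth change only petals that contain a spine, and those have more than x links.

Now take the petals of H with respect to its non-light nodes. Count those obtained from P by a group-preserving bijection on its nodes together with τ on its attachments. Guess "removed" if there are fewer than $n_P$. After pulling back by σ, a petal counted in just one of X and X′ has a node in a link of Λ. Indeed, otherwise it contains no hub, has the same links in both data sets, and has as attachments hubs with non-light images. Petals within each data set are disjoint, so at most 2r|Λ| of these guesses are wrong.

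For a register with anchors u and u′, ignore the links of H that contain τ(u′). Start from the links that contain τ(u), and compute distances by moving between links that share a light node. If no node of the comb lies in a link of Λ, this explores exactly the image of the surviving comb. It then reveals all the secret teeth. So at most $rT^2|\Lambda|$ of these guesses are wrong.

For small η, the expected total number of wrong guesses is thus at most m/M.

**Limits on guessing.** Order the secrets, and let $s_i\in\{0,1\}$ be the state of the ith. Put $c=\theta e^{-x\varepsilon}/2$ and $\delta'=xe^{x\varepsilon}\eta$. Call i *exposed* if one value of $s_i$ has probability below c, given H and $s_1,\dots,s_{i-1}$.

Fix the earlier states. Let $P_0,P_1$ be the laws of H for the two values of $s_i$, and let $\bar P$ be their mixture. Let S be the set of outputs for which the value j has posterior probability below c. Then $\theta P_j(S)\le c\bar P(S)$. Applying privacy at most x times, and averaging over the later states, gives
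$$\bar P(S)\le e^{x\varepsilon}P_j(S)+\delta'\le \bar P(S)/2+\delta'.$$
So each secret is exposed with probability at most 4δ′.

Now fix H and the landmarks. Each possible value n of ν specifies a set $I_n$ and guesses for its members. For other n, put $I_n=\emptyset$. Define
$$\Pi_n=\prod_{i\in I_n\text{ not exposed}}2^{\,c/2-\mathbf 1[\text{the guess for }i\text{ under }n\text{ is wrong}]}.$$
Reveal the states in order, without conditioning on ν. Each factor has conditional mean at most $2^{c/2}(1-c/2)\le1$, so $\mathbb E\,\Pi_n\le1$. Therefore $\mathbb E[\nu^{-2}\Pi_\nu]\le\sum_n n^{-2}<2$. Jensen's inequality now gives
$$\mathbb E|I|\le\frac2c\Big(\frac mM+2\,\mathbb E\log\nu+1\Big)+4\delta'm.$$
The lemma follows from (2), Lemma 3, m ≥ M and the choice of η. □

### 5.4 Uncertainty Spreads

Define the *uncertainty* of v as $\mu(v)=-\log p(v,\sigma(v))$. It is zero if v is pinned, and at least b(v) otherwise.

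Call v *faithful* if $\deg_H\sigma(v)\le2\deg v$. The unfaithful nodes have volume at most r·err. Let J be the set of links of X whose nodes are all faithful and whose image is in H. Then
$$|X\setminus J|\le(r+1)\,\mathrm{err}. \tag{3}$$

For each integer t ≥ T we use two kinds of balls.

- $B_t(v)$ is the set of nodes joined to v in J by a path of length at most $t^{1/3}$ whose nodes all have degree at most $t^3$.
- $N_t(a)$ is the set of nodes joined to a in H by a path of length at most $t^{1/3}$ whose nodes all have degree at most $2t^3$ in H.

Both relations are symmetric. Both balls have size at most $(2rt^3)^{t^{1/3}+1}\le2^{\sqrt t}$. The same bound holds for the fixed ball obtained from $B_t(v)$ by using G in place of J. If $u\in B_t(v)$ and u ≠ v, then $\sigma(u)\in N_t(\sigma(v))$.

Call v *regular* if the following hold for every t ≥ T:

(R1) $|\mu(u)-\mu(v)|\le3\sqrt t$ for all $u\in B_t(v)$;

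(R2) if $|B_t(v)|\ge2^{t^{1/4}}$, then $B_t(v)$ contains a t-landmark.

**Lemma 5** *Each node is regular with probability at least 1 − θ.*

*Proof* Fix ω, t, u and v. Consider the event that $\sigma(u)\in N_t(\sigma(v))$ and $\mu(u)>\mu(v)+3\sqrt t$. Its probability is at most
$$\sum_a\ \sum_{\substack{a'\in N_t(a)\\ p(u,a')<2^{-3\sqrt t}p(v,a)}}p(u,a')\le2^{-2\sqrt t}.$$
The same holds with u and v exchanged. There are at most $2^{\sqrt t}$ candidates for u, so (R1) fails at t with probability at most $2^{1-\sqrt t}$.

Without conditioning on ω, the landmarks are independent of J. So (R2) fails at t with probability at most $\exp(-2^{t^{1/4}-t^{1/5}})$. The sum of these bounds over t ≥ T is at most θ. □

We use the following consequence of (R1). If u is an unpinned anchor, $u\in B_{t_u}(v)$, and u or v is regular, then
$$\mu(v)\ge3t_u-3\sqrt{t_u}\ge2t_u. \tag{4}$$

Let Z be the set of pinned hubs. Let $W_0$ be the union of the pieces in frequent classes whose attachments all lie in Z. Both sets are determined by ω.

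Call v *mobile* if it is non-isolated in $G_0$, faithful and regular, and $\mu(v)\ge T$. Call it *stray* if it is not mobile and lies outside $Z\cup W_0$.

**Lemma 6** *The volume of the stray nodes, and the number of links of G lying entirely in Z, both have expectation O(θm).*

*Proof* A link lying in Z is either outside $G_0$ or a secret in I. So the second claim follows from Lemmas 1 and 4.

The nodes that are isolated in $G_0$, unfaithful or irregular have expected volume O(θm). Set them aside. Each remaining hub is pinned or mobile.

Pieces in rare classes with all attachments pinned have volume at most kx|I|. Removed pieces have expected volume O(θm). Pieces with a link in $X\setminus J$ have volume at most $x|X\setminus J|$. Every other piece outside $W_0$ has an unpinned attachment and has all its links in J. Its remaining nodes are mobile by (4).

In the core, unserved nodes have volume O(θm). At most $|I|/T^2$ registers have both anchors pinned. By Lemma 4, the nodes they serve have expected volume at most
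$$2Mx\,\mathbb E|I|/T^2\le Cm/T\le\theta m.$$
The nodes whose paths from Lemma 2 use a link of $X\setminus J$ have volume at most $rx2^{\sqrt T}|X\setminus J|$. By (1) and (3), this has expectation at most θm for small η. All remaining core nodes are mobile by (4). □

We next divide the mobile nodes into sets that are small compared with the number of places they could occupy. The method is ball growing [2].

**Lemma 7** *The mobile nodes can be partitioned into* patches *so that at most θrm links of J meet two patches. For each patch P there is an integer t ≥ T such that, for every $u\in P$,*
$$\mu(u)\ge t/2\qquad\text{and}\qquad\sigma(P)\subseteq N_t(\sigma(u)).$$

*Proof* Take a mobile node v not yet in a patch, and put $t=\lfloor\mu(v)\rfloor$. By (R1), all nodes of $B_t(v)$ have uncertainty in [t/2, 2t). A t-landmark has uncertainty zero or at least 2t. So (R2) gives $|B_t(v)|<2^{t^{1/4}}$.

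A mobile node u of degree greater than $t^3$ is an unpinned hub with $t_u>t$. It is not v, because $\mu(u)\ge3t_u$. It shares no link of J with a node of $B_t(v)$, because (4) would give that node uncertainty above 2t.

Consider balls around v in J, using only mobile nodes not yet in a patch. By the last paragraph and induction on the radius, they stay inside $B_t(v)$ up to radius $t^{1/3}$. Their volume is therefore at most
$$t^32^{t^{1/4}}<(1+\theta)^{\lfloor t^{1/3}/2\rfloor}.$$
So for some ball P of radius below $t^{1/3}/2$, the next layer has volume at most θ·vol(P). Make P a patch, and repeat. A link that meets two patches meets the next layer of the earlier one, which gives the bound θrm. Any two nodes of P are joined inside P within $t^{1/3}$ steps, and all nodes of P are faithful. This gives the last claim. □

### 5.5 Assembling the Twins

*Proof of Theorem 1* Given ω, draw k independent samples $(X_i,\sigma_i)$ from the conditional law of (X, σ). Each has its own set $J_i$, its own stray nodes and its own patches. All the $\sigma_i$ agree with τ on Z.

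**Superimposing the samples.** Say that a node a *collides* if, for some i ≠ j, the node $\sigma_i^{-1}(a)$ lies in a patch P of sample i and also lies in $\sigma_j^{-1}\sigma_i(P)$. By Lemma 7, there is then a t ≥ T with
$$\sigma_i^{-1}(a)\in\{v\in\sigma_j^{-1}N_t(a):\ p(v,a)\le2^{-t/2}\}.$$
Given ω and $\sigma_j$, this has probability at most $\sum_{t\ge T}2^{\sqrt t-t/2}\le\theta$. So, given ω, each node collides with probability at most $k^2\theta$.

Let $K=H\cup\bigcup_i\sigma_iG$. Let $K_0$ be the set of links in $\bigcap_i\sigma_iJ_i$ that contain no colliding node and, for each i, neither contain the image of a stray node of sample i nor meet the images of two of its patches.

By (1), (3), Lemmas 6 and 7 and the collision bound, $\mathbb E|K\setminus K_0|=O(k^2\theta m)$. Hence, for some $\xi=O(k^2\theta)$, we can fix ω so that each of the following is at most ξm:

- the conditional expectation of $|K\setminus K_0|$;
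- the number of links of G lying entirely in Z;
- $|G\setminus G_0|$.

All further expectations are conditional on this ω. Put $\lambda=(\gamma/8r)^k$ and $L=rk^2/\lambda$. We choose θ so small that
$$r\xi\le\lambda\qquad\text{and}\qquad2\xi e^{rL}\le\gamma/2.$$
This choice depends only on r, k and γ. Since $|K_0|\le m$, we have $|H|\le2m$.

**A greedy construction.** We maintain a node set W disjoint from Z, and a set $F\subseteq G$ that is k-twinned with respect to Z and has all its petals in W. A link of G is *wasted* if it meets W and is not in F. Let w be the number of wasted links. Start with $W=W_0$, and let F be the links of $G_0$ that meet $W_0$. Initially w ≤ ξm.

Let $V=U\setminus(Z\cup W)$, and suppose that vol(V) ≥ γm/2. We show how to enlarge W.

Put $q_a=\Pr[a\in\sigma_1V]$. Since $\sigma_1G\setminus H\subseteq K\setminus K_0$,
$$\sum_aq_a\deg_Ha\ \ge\ \operatorname{vol}(V)-r\xi m\ \ge\ \gamma m/4.$$
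Also $\sum_a\deg_Ha\le2rm$. By independence and convexity,
$$\mathbb E\sum_{a\in\bigcap_i\sigma_iV}\deg_Ha=\sum_aq_a^k\deg_Ha\ge\frac{(\gamma m/4)^k}{(2rm)^{k-1}}\ge2\lambda m.$$
Let A be the set of nodes of $\bigcap_i\sigma_iV$ that lie in a link of $K_0$. Then
$$\mathbb E\sum_{a\in A}\deg_{K_0}a\ge2\lambda m-r\xi m\ge\lambda m. \tag{5}$$

In every sample, the preimage of a node of A is in V and is not stray, so it is mobile. Partition A into *blocks*: two nodes share a block if their preimages share a patch in every sample.

Each block D offers a move. Its nodes do not collide, so the k sets $\sigma_i^{-1}D\subseteq V$ are disjoint. Add them to W. Take the links of $K_0$ that meet D and lie in $D\cup\tau(Z)$, and add their preimages under all the $\sigma_i$ to F. The maps $\sigma_j^{-1}\sigma_i$ preserve groups, fix Z, and carry these k copies to one another. So F remains k-twinned.

**The cost of a move.** Every newly wasted link is the preimage, under some $\sigma_i$, of a link e of K that meets D and was not taken. Suppose $e\in K_0$. Then e contains a node a′ outside $D\cup\tau(Z)$. This node is not in A, since otherwise e would meet the images of two patches of some sample. So $\sigma_j^{-1}(a')\in W$ for some j. The link $\sigma_j^{-1}e$ meets both V and W, and was therefore already wasted. There are at most kw such links e, over all blocks.

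A link meets at most r blocks. So the new waste, summed over all available moves, has expectation at most
$$kr\,(\mathbb E|K\setminus K_0|+kw)\le rk^2(\xi m+w).$$
By (5), the volume added to W, summed over these moves, has expectation at least λm. Hence some outcome offers a move that adds volume Δ > 0 and wastes at most $L(\xi m+w)\Delta/m$ new links. Make this move. It multiplies ξm + w by at most $e^{L\Delta/m}$.

Repeat until vol(V) < γm/2. The total volume added is at most rm, so at the end
$$\xi m+w\le2\xi m\,e^{rL}\le\gamma m/2.$$
Every link of $G\setminus F$ is wasted, lies entirely in Z, or meets V. Therefore
$$a_k(G)\le|G\setminus F|\le w+\xi m+\gamma m/2\le\gamma m.\qquad\square$$

## 6 Related Work

Our notion of utility comes from Cormode et al. [8]. Their security theorem concerns an attacker who knows fewer links than the group size, so it is consistent with Corollary 2.

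The closest structural notions are k-automorphism [29], k-isomorphism [7] and k-symmetry [28], which extend k-anonymity [25,27] by requiring symmetry of the published graph. Twinned data is a relative of these in which the copies may share nodes. Cheng, Fu and Liu [7] show that k-isomorphism is necessary and sufficient for their own notion of security against structural attacks. Theorem 1 places no syntactic requirement on the output, and derives symmetry of the input from privacy and accuracy alone. In the other direction, Li, Qardaji and Su [17] show that sampling followed by a suitable k-anonymization of a table is differentially private.

The closest quantitative results concern two special cases. For labeled sparse graphs, Epasto et al. [14] show that differential privacy prevents close agreement with the input. For unlabeled unions of stars, the problem is that of anonymized histograms, where the optimal error for constant ε is Θ(√m) [5,20,26]. These results give sharper rates in their own settings. We know of no earlier link-level characterization for general grouped graphs or relations. Private synthetic graphs [13,19] and private graphon estimation [6] aim to preserve aggregate quantities or a generating model, and our lower bound does not apply to those goals.

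Backstrom, Dwork and Kleinberg [4] introduced attacks using planted recognizable subgraphs. Our registers follow that idea, but use only deletions and tolerate a linear number of edits. Other de-anonymization results are empirical [22] or assume a random graph model [9].

The planar case of Example 3 uses the same decomposition as the work of Newman and Sohler [23] on hyperfinite graphs. The equivalence of (b) and (c) in Corollary 1 is related to the study by Babai and Pyber [3] of permutation groups with few orbits on subsets. In our setting the relabelings need not preserve G, and they need only be approximately correct. The greedy construction of Section 5.5 is in the spirit of the quasi-tilings of Ornstein and Weiss [24].

## 7 Concluding Remarks

For data of bounded arity, hiding the correspondence between entities and nodes permits accurate private release of all subsets exactly when they are all nearly twinned. In this sense k-anonymity, suitably extended, describes the data whose full structure differential privacy can preserve.

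The characterization is qualitative. Lemma 1 gives a tower-type bound on 1/η, and we do not know whether a polynomial bound holds. The mechanism of Theorem 2 is not efficient. It also remains to treat unbounded arity, which would cover customer-level privacy with baskets of any size.

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
2. B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.
3. L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *Journal of Combinatorial Theory A*, 1994.
4. L. Backstrom, C. Dwork, and J. Kleinberg. Wherefore art thou R3579X? In *WWW*, 2007.
5. J. Blocki, A. Datta, and J. Bonneau. Differentially private password frequency lists. In *NDSS*, 2016.
6. C. Borgs, J. Chayes, A. Smith, and I. Zadik. Revealing network structure, confidentially. In *FOCS*, 2018.
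7. J. Cheng, A. W.-C. Fu, and J. Liu. K-isomorphism: privacy preserving network publication against structural attacks. In *SIGMOD*, 2010.
8. G. Cormode, D. Srivastava, T. Yu, and Q. Zhang. Anonymizing bipartite graph data using safe groupings. *The VLDB Journal*, 2010.
9. D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783, 2017.
10. I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.
11. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves. In *EUROCRYPT*, 2006.
12. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
13. M. Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
14. A. Epasto et al. Smooth anonymity for sparse graphs. arXiv:2207.06358, 2022.
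15. M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.
16. Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.
17. N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy. In *ASIACCS*, 2012.
18. R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 1980.
19. J. Liu, J. Upadhyay, and Z. Zou. Optimal bounds on private graph approximation. In *SODA*, 2024.
20. P. Manurangsi. Tight bounds for differentially private anonymized histograms. arXiv:2111.03257, 2021.
21. F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
22. A. Narayanan and V. Shmatikov. De-anonymizing social networks. In *IEEE Symposium on Security and Privacy*, 2009.
23. I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 2013.
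24. D. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *Journal d'Analyse Mathématique*, 1987.
25. P. Samarati. Protecting respondents' identities in microdata release. *IEEE TKDE*, 2001.
26. A. T. Suresh. Differentially private anonymized histograms. In *NeurIPS*, 2019.
27. L. Sweeney. k-anonymity: a model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2002.
28. W. Wu, Y. Xiao, W. Wang, Z. He, and Z. Wang. K-symmetry model for identity anonymization in social networks. In *EDBT*, 2010.
29. L. Zou, L. Chen, and M. T. Özsu. K-automorphism: a general framework for privacy preserving network publication. In *VLDB*, 2009.
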